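# Steady Turns Set the Exact Yaw-Rate Limit of Isotropic Extended State Observers for Surface Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers that recover the velocities and lumped disturbances of a surface vehicle are usually certified up to a maximum yaw rate by sufficient linear matrix inequalities (LMIs). This paper asks which manoeuvre actually makes a given observer fail. The standard third-order positional observer is considered, with exact heading and a symmetric yaw-rate bound. If surge and sway share the same stabilising scalar gains $l_1,l_2,l_3$, the error is exponentially stable for all manoeuvres if and only if the bound is below $(l_1l_2-l_3)/\sqrt{l_1l_3}$. A steady turn attains this limit, and the LMIs are exact. Steady turns also determine the worst-case convergence rate whenever their own rate is at most $l_3/l_2$, and this restriction is sharp. They still set the stability limit for all sufficiently close gain matrices, although the LMIs may then be conservative. In contrast, with widely different surge and sway bandwidths, a small heading oscillation causes divergence at an arbitrarily small fraction of the steady-turn limit.

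**Index Terms:** Autonomous surface vehicles, absolute stability, disturbance estimation, extended state observers, switched systems.

## I. Introduction

Autonomous surface vehicles (ASVs) often carry only a positioning receiver and a compass. Their velocities, and the forces due to hydrodynamics and weather, must then be estimated. Extended state observers do both by lumping the unknown terms into a body-fixed disturbance. Since the position is measured in an earth-fixed frame, the estimation error depends on how the vehicle turns.

In the marine literature, this dependence is handled by bounding the yaw rate and imposing a Lyapunov inequality at its two extreme values. The technique appears in the thesis of Lindegaard [1], and Liu *et al.* apply it to extended state observers [2]. Bejarano *et al.* add position noise, a prescribed convergence rate and an optimisation of the error bound [3]. Vertex inequalities are also the basis of recent results for underwater vehicles [4] and variable-frequency systems [5]. Such certificates imply stability. They do not tell how fast the vehicle may really turn, nor whether a zigzag is more harmful than a turning circle.

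This is a time-varying question of Aizerman type. In general, stability for constant parameters, stability for varying parameters and quadratic stability are different properties [6], [7]. They coincide when the parameter ranges over a complex disc [8], but the yaw rate only ranges over a segment. The criteria of Shorten and Narendra [9] and of Laffey and Šmigoc [10] decide whether two matrices with a rank-one difference share a quadratic Lyapunov function, which in general requires more than stability for constant parameters. Gannot obtains sharp convergence rates of Aizerman type for certain second-order equations [11].

This work answers the question for the positional observer of [3]. A gain is called *isotropic* if each of its three blocks is a multiple of the identity. The contributions, all for gains that are stabilising on a straight course, are as follows:

- For isotropic gains, the exact yaw-rate limit is found in closed form, together with a Lyapunov function valid up to that limit (Theorem 1).
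- For the same gains, the worst-case convergence rate equals the steady-turn rate whenever the latter is at most $l_3/l_2$. This threshold cannot be enlarged by any constant factor (Theorem 2 and Proposition 1).
- Steady turns set the stability limit on an open neighbourhood of the isotropic gains (Theorem 3). Quadratic Lyapunov functions cannot prove this.
- For triple poles at $-a$ in surge and $-b$ in sway, with $b/a$ large, the true limit is of order $\sqrt{ab}$. Steady turns overestimate it by a factor of order $b/a$ (Theorem 4).

Section II states the problem, Section III contains the analysis, Section IV evaluates the formulae for a common tuning, and Section V concludes.

## II. Problem Formulation

### A. Preliminaries

Throughout, $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $R(\psi)=\exp(\psi J)$, $\mathbf e=[1\ 0\ 0]^T$ and $E=\mathbf e\mathbf e^T$. When $\mathbb R^2$ is identified with $\mathbb C$, the matrix $J$ becomes multiplication by $i$. The following case of the Kalman–Yakubovich–Popov lemma is needed.

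**Lemma 1** [12]. Let $H\in\mathbb R^{3\times3}$ be Hurwitz, $(H,\mathbf e)$ controllable, $G(s)=\mathbf e^T(sI-H)^{-1}\mathbf e$ and $g,\bar r\in\mathbb R$. Suppose that $1+g\operatorname{Re}G(iw)-\bar r^2|G(iw)|^2\ge0$ for all real $w$. Then there is a real symmetric $P_0$ such that, for all $\xi\in\mathbb R^3$ and $u\in\mathbb R$,
$$2\xi^TP_0(H\xi+\mathbf eu)\le u^2+gu\,\mathbf e^T\xi-\bar r^2(\mathbf e^T\xi)^2.\tag{1}$$

### B. ASV Dynamics and Observer Structure

As in [3], the position $\eta$, the surge-sway velocity $\nu$ and the lumped disturbance $\sigma$, all in $\mathbb R^2$, obey
$$\dot\eta=R(\psi)\nu,\qquad \dot\nu=M_p^{-1}\tau+\sigma,\qquad \dot\sigma=\omega,\qquad y=\eta+n.$$
Here $M_p^{-1}\tau$ is the known control acceleration and $n$ is the position noise.

**Assumption 1.** The heading $\psi$ is measured exactly. The yaw rate $r=\dot\psi$ is a measurable function with $|r(t)|\le\bar r$. Any such function is called a *manoeuvre*, and a constant one is a *steady turn*.

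With $\tilde y=R^T(y-\hat\eta)$, the observer is
$$\dot{\hat\eta}=R(\hat\nu+L_1\tilde y),\qquad \dot{\hat\nu}=M_p^{-1}\tau+\hat\sigma+L_2\tilde y,\qquad \dot{\hat\sigma}=L_3\tilde y,$$
where the constant $2\times2$ blocks $L_j$ form the gain $L\in\mathbb R^{6\times2}$. The error $z=(z_1,z_2,z_3)=(R^T(\eta-\hat\eta),\ \nu-\hat\nu,\ \sigma-\hat\sigma)$ satisfies
$$\dot z=A(r)z+B\omega-LR^Tn,\qquad A(r)=\begin{bmatrix}-L_1-rJ&I&0\\-L_2&0&I\\-L_3&0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\I\end{bmatrix}.\tag{2}$$

**Assumption 2.** The matrix $A(0)$ is Hurwitz.

**Definition 1.** Three rates, possibly negative, are associated with $\dot z=A(r)z$:

- The *steady-turn rate* $\delta_{\rm st}(\bar r)$ is minus the largest real part of an eigenvalue of $A(r)$ over $|r|\le\bar r$.
- The *worst-case rate* $\delta_{\rm wc}(\bar r)$ is the supremum of the $\delta$ for which some constant $c$ gives $\|z(t)\|\le ce^{-\delta t}\|z(0)\|$ for all manoeuvres, solutions and $t\ge0$.
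- The *quadratic rate* $\delta_{\rm q}(\bar r)$ is the supremum of the $\delta$ for which some $P>0$ satisfies
$$A(\pm\bar r)^TP+PA(\pm\bar r)+2\delta P\le0.\tag{3}$$

The *yaw-rate limits* $r_{\rm st}$, $r_{\rm wc}$ and $r_{\rm q}$ are the suprema of the $\bar r$ for which the respective rates are positive.

The three rates are non-increasing in $\bar r$. Since $A(r)$ is affine in $r$,
$$\delta_{\rm q}\le\delta_{\rm wc}\le\delta_{\rm st},\qquad r_{\rm q}\le r_{\rm wc}\le r_{\rm st}.\tag{4}$$
If $\delta_{\rm wc}>0$, variation of constants shows that (2) is input-to-state stable (ISS) with respect to $(\omega,n)$, uniformly over all manoeuvres. It therefore suffices to study the unforced error.

**Problem 1.** For a given gain $L$, determine $r_{\rm wc}$ and $\delta_{\rm wc}$, and decide whether steady turns attain them.

**Remark 1.** Isotropic gains, $L_j=l_jI$, lose nothing in the design of [3] when the yaw bounds are symmetric. That design sets $L=-P^{-1}W$ and minimises $\|[k_\omega PB\ \ k_nW]\|$ subject to $P>0$, (3) and $A(\pm\bar r)^TP+PA(\pm\bar r)+I\le0$. The problem is convex in $(P,W)$. Let $O$ be a symmetry of the square and $U=\operatorname{diag}(O,O,O)$. The map $(P,W)\mapsto(U^TPU,U^TWO)$ preserves the cost and at most exchanges the two vertices. Averaging over the eight symmetries turns each $2\times2$ block into a multiple of $I$. Hence every feasible design yields an isotropic one of no greater cost.

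## III. Observer Analysis

For an isotropic gain, write
$$\chi(s)=s^3+l_1s^2+l_2s+l_3,\qquad F=\begin{bmatrix}-l_1&1&0\\-l_2&0&1\\-l_3&0&0\end{bmatrix}.$$
Assumption 2 then means that all $l_j>0$ and $l_1l_2>l_3$. The realisation $\mathbf e^T(sI-F)^{-1}\mathbf e=s^2/\chi(s)$ is minimal. In complex notation $A(r)$ becomes $F-irE$, so the eigenvalues of $A(r)$ are the roots of
$$\chi_r(s)=\chi(s)+irs^2$$
together with their conjugates.

### A. Yaw-Rate Limit for Isotropic Gains

**Theorem 1.** For an isotropic gain, under Assumptions 1 and 2,
$$r_{\rm q}=r_{\rm wc}=r_{\rm st}=r_c:=\frac{l_1l_2-l_3}{\sqrt{l_1l_3}}.\tag{5}$$
A steady turn with $|r|=r_c$ sustains an undamped error. Every faster steady turn admits an exponentially growing error.

*Proof.* Put $w_0=\sqrt{l_3/l_1}$ and $\kappa=l_2-w_0^2>0$, so that $r_c=\kappa/w_0$. Define $x=(l_2z_3-l_3z_2)/l_3^2$. Then $\dot x=-z_3/l_3$ and $\ddot x=z_1$. Thus $(x,\dot x,\ddot x)$ are linear coordinates that do not depend on $r$, and
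$$x^{(3)}+(l_1I+rJ)\ddot x+l_2\dot x+l_3x=0.\tag{6}$$
Consider
$$V_1=\tfrac12\|\ddot x\|^2+\tfrac{l_2}2\|\dot x\|^2+l_3x^T\dot x,\qquad V_2=\dot x^T\ddot x+\tfrac{l_1}2\|\dot x\|^2+\tfrac{l_3}2\|x\|^2 .$$
By (6) and the skew-symmetry of $J$,
$$\dot V_1=-l_1\|\ddot x\|^2+l_3\|\dot x\|^2,\qquad \dot V_2=\|\ddot x\|^2-l_2\|\dot x\|^2-r\dot x^TJ\ddot x.$$
Let $q=\ddot x+w_0^2x$ and $f=\kappa\dot x+rJ\ddot x$. Then $\dot q=-l_1q-f$ and
$$\frac{2\kappa+r_c^2}{l_1}\dot V_1+2\kappa\dot V_2=-\|f\|^2-(r_c^2-r^2)\|\ddot x\|^2.$$
Consequently, the quadratic form
$$V=\frac{2\kappa+r_c^2}{l_1}V_1+2\kappa V_2+l_1\|q\|^2$$
does not depend on $r$ and satisfies
$$\dot V=-\|f+l_1q\|^2-l_1^2\|q\|^2-(r_c^2-r^2)\|\ddot x\|^2.\tag{7}$$
For $|r|<r_c$ this is negative definite, because $\ddot x=q=f=0$ forces $x=\dot x=0$. Since $A(0)$ is Hurwitz, the case $r=0$ shows that $V$ is positive definite. Hence $r_{\rm q}\ge r_c$.

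For the converse, note that
$$\chi_r(iw)=l_3-l_1w^2+iw(l_2-w^2-rw).$$
An imaginary root therefore occurs exactly for $(w,r)=\pm(w_0,r_c)$. This gives $r_{\rm st}\le r_c$, and (5) follows from (4).

Finally, $\operatorname{Im}\chi_{r_c}'(iw_0)=2l_1w_0>0$. The root $iw_0$ is thus simple, and its velocity $ds/dr=iw_0^2/\chi'_{r_c}(iw_0)$ has positive real part. It enters the right half-plane and cannot cross the axis again for $r>r_c$. Negative $r$ follows by conjugation. ∎

**Remark 2.** The forms $V_1$ and $V_2$ are the usual energy multipliers for third-order equations, such as the Moore–Gibson–Thompson equation [13]. Identity (7) remains valid in any dimension if $rJ$ is replaced by a skew-symmetric matrix $\Omega(t)$, and $r^2\|\ddot x\|^2$ by $\|\Omega\ddot x\|^2$. Hence $r_c$ is also the exact angular-speed limit of the analogous three-dimensional observer, however the rotation axis moves.

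### B. Velocity of Convergence

**Theorem 2.** For an isotropic gain, under Assumptions 1 and 2, and for every $\bar r>0$,
$$\min\{\delta_{\rm st}(\bar r),\,l_3/l_2\}\le\delta_{\rm q}(\bar r)\le\delta_{\rm wc}(\bar r)\le\delta_{\rm st}(\bar r).\tag{8}$$
In particular, the three rates coincide whenever $\delta_{\rm st}(\bar r)\le l_3/l_2$. This includes the whole unstable range.

The proof works on a vertical line $s=-\delta+iw$ with $\delta\neq0$, parametrised by $m=|s|^2\in[\delta^2,\infty)$. Using $s+\bar s=-2\delta$ and $s\bar s=m$, one obtains
$$X(m):=\operatorname{Re}\big(\chi(s)\bar s^2\big)=\alpha_2m^2-\alpha_1m+\alpha_0,$$
$$N(m):=|\chi(s)|^2=m^3+c_2m^2+c_1m+c_0,$$
where
$$\alpha_2=l_1-\delta,\qquad \alpha_1=l_3+l_2\delta,\qquad \alpha_0=2l_3\delta^2,$$
$$c_1=l_2^2-2l_1l_3+(6l_3-2l_1l_2)\delta+4l_2\delta^2,\qquad c_0=l_3\chi(-2\delta).$$
The value of $c_2$ is not needed. Direct expansion gives
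$$\alpha_0c_1+\alpha_1c_0=l_3^2(l_3-l_2\delta+4\delta^3).\tag{9}$$
A point of the line is a root of $\chi_r$ for some real $r$ exactly when $\chi(s)/s^2$ is imaginary. Equivalently,
$$X(m)=0,\quad\text{and in that case}\quad r^2=N(m)/m^2.\tag{10}$$

**Lemma 2.** Let $\delta\ne0$ and $\delta\le l_3/l_2$, and let all roots of $\chi$ have real part below $-\delta$. Suppose that $X$ takes a negative value on $[\delta^2,\infty)$. Let $m_0$ be its larger zero and $\rho=\sqrt{N(m_0)}/m_0$. Then there is a real $g$ such that
$$\Psi(m):=N(m)+gX(m)-\rho^2m^2\ge0\qquad\text{for all }m\ge\delta^2.$$

*Proof.* The location of the roots gives $l_1>3\delta$ and $X(\delta^2)=\delta^2\chi(-\delta)>0$. Also $\alpha_2>0$. Hence $X$ has two zeros $\delta^2<m_-<m_0$, and
$$m_0<\alpha_1/\alpha_2,\qquad \alpha_1m_0-2\alpha_0=\alpha_2m_0(m_0-m_-)>0.\tag{11}$$
Since $X'(m_0)\ne0$, the number $g$ can be chosen so that $\Psi'(m_0)=0$. As $\Psi(m_0)=0$ too, it follows that $\Psi=(m-m_0)^2(m-m_1)$ with $m_1$ real. It remains to prove that $m_1\le\delta^2$.

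Comparing coefficients gives $c_1-g\alpha_1=m_0^2+2m_0m_1$ and $c_0+g\alpha_0=-m_0^2m_1$. Eliminating $g$,
$$m_0(\alpha_1m_0-2\alpha_0)m_1=\alpha_0m_0^2-(\alpha_0c_1+\alpha_1c_0).$$
Together with (9), this yields the factorisation
$$m_0(\alpha_1m_0-2\alpha_0)(\delta^2-m_1)=(l_3-\delta m_0)\big[(l_3-l_2\delta)(l_3+\delta m_0)+4l_3\delta^3\big].\tag{12}$$
By (11), it suffices to show that both factors on the right are positive.

If $0<\delta\le l_3/l_2$, the bracket is positive. Moreover $\alpha_1\le2l_3$ and $\alpha_2>2\delta$, so (11) gives $\delta m_0<l_3$.

If $\delta=-\mu<0$, the first factor is positive. From $X(m_0)=0$ and $l_1l_2>l_3$,
$$l_3-\mu m_0=l_1m_0+l_2\mu+\frac{2l_3\mu^2}{m_0}>2\sqrt{l_1l_2\mu m_0}>2\sqrt{l_3\mu m_0}.$$
Thus $l_3>\mu m_0$, and therefore $l_3-\mu m_0>2\mu m_0$. Since $0<\alpha_1<l_3$, (11) gives $m_0>4\mu^2$. The bracket then exceeds $8l_3\mu^3-4l_3\mu^3>0$. ∎

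*Proof of Theorem 2.* Fix a non-zero $\delta<\min\{\delta_{\rm st}(\bar r),l_3/l_2\}$. By (10), $N>\bar r^2m^2$ at every zero of $X$ in $[\delta^2,\infty)$. It is claimed that some real $g$ satisfies
$$N+gX-\bar r^2m^2\ge0\quad\text{on }[\delta^2,\infty).\tag{13}$$
If $X$ takes a negative value there, then $\rho>\bar r$ and Lemma 2 applies. Otherwise $X\ge0$, and $X$ is strictly positive on the compact set where $N\le\bar r^2m^2$. Any sufficiently large $g$ then works.

Dividing (13) by $N$ gives the hypothesis of Lemma 1 for $H=F+\delta I$. Setting $u=0$ in (1) yields $H^TP_0+P_0H\le-\bar r^2E$. Since $H$ is Hurwitz and $(\mathbf e^T,H)$ is observable, $P_0>0$.

Now apply (1) to the surge components and to the sway components of $z$, taking as inputs the two entries of $-rJz_1$, and add the results. The terms in $g$ cancel because $z_1^TJz_1=0$. With $P=P_0\otimes I_2$,
$$2z^TP(A(r)+\delta I)z\le(r^2-\bar r^2)\|z_1\|^2.$$
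This proves (3). Taking the supremum over $\delta$ gives (8). ∎

**Remark 3.** The multiplier $g$ is the usual scaling for a real uncertain parameter [14]. Its exactness here comes from (12). If $s_j$ are the roots of $\chi$, then $l_2/l_3=\sum_j\operatorname{Re}(-1/s_j)\le3/\delta_{\rm st}(0)$. Hence (8) also gives $\delta_{\rm q}\ge\delta_{\rm st}/3$ throughout the stable range.

**Remark 4.** Under the hypotheses of Lemma 2, (10) and $\Psi\ge0$ show that $\rho$ is the least $|r|$ at which a root reaches the line. Therefore all three rates equal $\delta$ at $\bar r=\rho$. This gives a closed-form relation between yaw rate and convergence rate.

The threshold $l_3/l_2$ in Theorem 2 cannot be multiplied by any constant larger than one, as the next result shows when $p\to1$.

**Proposition 1.** Let $0<p<1$ and $(l_1,l_2,l_3)=(3-p,\ 4,\ 2+2p^2)/(1-p)$, so that $l_3/l_2=(1+p^2)/2$. Then $\delta_{\rm wc}(p)<\delta_{\rm st}(p)=1$.

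*Proof.* The roots of $\chi_p$ are $s_1=-1+i$, $s_2=-1-ip$ and $s_3=-\frac{1+p}{1-p}-i$. Put $\beta_j=is_j^2/\chi_p'(s_j)=-ds_j/dr$. Then
$$\beta_1=-\frac{1-p}{1+p}\cdot\frac1{1-p-ip},\qquad \beta_2=-\frac{1-p}{1+p}\cdot\frac{(1+ip)^2}{2p+i(1-p)^2}.$$
Both have negative real part, and
$$\operatorname{Im}\frac{\beta_2}{\beta_1}=-\frac{(1-p)^4(1+p)}{4p^2+(1-p)^4}\ne0.\tag{14}$$
For $\delta=1$ the quadratic $X$ has the two zeros $|s_1|^2$ and $|s_2|^2$. By (10), no root lies on $\operatorname{Re}s=-1$ when $|r|<p$. All roots lie to its left for $r$ slightly below $p$, and hence for all $|r|<p$. Thus $\delta_{\rm st}(p)=1$.

Let $H_r=F+I-irE$. Let $\mathcal S$ be the closed semigroup generated by the scalars of modulus one and the matrices $e^{tH_0}$ and $e^{tH_p}$, $t\ge0$. Let $\Pi$ be the spectral projection of $H_p$ for its eigenvalues $i$ and $-ip$. On the range of $\Pi$, use the eigenvectors with first entry one as a basis. The coordinates of $\Pi\mathbf e$ are then the residues of $s^2/\chi_p(s)$ at $s_1$ and $s_2$. Hence $i\Pi E$ acts on this range as
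$$M=\begin{bmatrix}\beta_1&\beta_1\\\beta_2&\beta_2\end{bmatrix}.$$

Letting $t\to\infty$ in $e^{-it}e^{tH_p}$ along arithmetic progressions shows that $D_\theta\Pi\in\mathcal S$ for every $D_\theta=\operatorname{diag}(1,e^{i\theta})$. In particular, $e^{-tH_p}\Pi\in\mathcal S$. Since $H_0=H_p+ipE$,
$$e^{tpM}\Pi=\lim_{k\to\infty}\big(e^{-tH_p/k}\,\Pi\,e^{tH_0/k}\,\Pi\big)^k\in\mathcal S.$$
As $t\to\infty$, $e^{tpM}$ tends to the rank-one matrix $Q=I-M/(\beta_1+\beta_2)$. Therefore $D_\theta Q\Pi\in\mathcal S$, and its spectral radius is $|\beta_2+e^{i\theta}\beta_1|/|\beta_1+\beta_2|$. By (14), this exceeds one for a suitable $\theta$.

By continuity, some finite product of the generators also has spectral radius above one. Repeating the corresponding manoeuvre periodically makes $e^tz(t)$ grow exponentially for some initial error. Hence $\delta_{\rm wc}(p)<1$. ∎

### C. Nearly Isotropic Gains

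The following result allows arbitrary small perturbations of the gain, including cross-couplings between surge and sway.

**Theorem 3.** Every isotropic gain $L^0$ satisfying Assumption 2 has a neighbourhood in $\mathbb R^{6\times2}$ on which $r_{\rm wc}=r_{\rm st}$.

*Proof.* Let $V=z^TPz$ be the form built in Theorem 1 for $L^0$, and let $A^0_\pm$ be the error matrices at $r=\pm r_c$. By (7), the matrix $Q_\pm=-(A_\pm^{0\,T}P+PA^0_\pm)$ is positive semidefinite, with two-dimensional kernel
$$\mathcal E_\pm=\{\dot x=\pm w_0Jx,\ \ddot x=-w_0^2x\}.$$
These two planes meet only at the origin. By the proof of Theorem 1, $\mathcal E_\pm$ is the invariant plane of $A^0_\pm$ for the simple eigenvalues $iw_0$ and $-iw_0$, and the other four eigenvalues have negative real part.

First, one quadratic form is built for each vertex. For $(L,\bar r)$ near $(L^0,r_c)$, write $A_\pm=A(\pm\bar r)$. There are real invertible matrices $T_\pm$, continuous in $(L,\bar r)$, such that
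$$T_\pm^{-1}A_\pm T_\pm=\operatorname{diag}(-d_\pm I+w_\pm J,\ C_\pm),$$
where $C_\pm$ is Hurwitz and $d_\pm=0$ at the nominal point.

At that point $T_\pm^TQ_\pm T_\pm=\operatorname{diag}(0,Q_{22})$ with $Q_{22}>0$. The blocks of $T_\pm^TPT_\pm$ therefore satisfy
$$J^TP_{11}+P_{11}J=0,\qquad w_\pm J^TP_{12}+P_{12}C_\pm=0,\qquad C_\pm^TP_{22}+P_{22}C_\pm<0.$$
The first equation makes $P_{11}$ a multiple of $I$. The second gives $P_{12}=0$, because $C_\pm$ has no imaginary eigenvalue. For each sign, keep these nominal blocks and define $P_\pm=T_\pm^{-T}\operatorname{diag}(P_{11},P_{22})T_\pm^{-1}$. Then $P_\pm\to P$ as $(L,\bar r)\to(L^0,r_c)$, and near that point
$$A_\pm^TP_\pm+P_\pm A_\pm+2d_\pm P_\pm\le0.\tag{15}$$

Next, the two forms are glued. Choose a smooth function $\varphi:\mathbb R^6\setminus\{0\}\to[0,1]$, homogeneous of degree zero, that equals one on an open cone $\mathcal U_+\supset\mathcal E_+\setminus\{0\}$ and zero on an open cone $\mathcal U_-\supset\mathcal E_-\setminus\{0\}$. Set $d=\min\{d_+,d_-\}$ and
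$$\widetilde V(z)=\varphi(z)\,z^TP_+z+(1-\varphi(z))\,z^TP_-z.$$
This function is positive and homogeneous of degree two. It is claimed that, near the nominal point,
$$\nabla\widetilde V(z)^TA_\pm z+2d\,\widetilde V(z)\le0\qquad(z\ne0).\tag{16}$$
On $\mathcal U_\pm$ this follows from (15). On the part of the unit sphere outside $\mathcal U_\pm$, which is compact, the left side converges uniformly to $-z^TQ_\pm z<0$. Homogeneity then proves the claim.

Since $A(r)$ is affine, (16) holds with $A(r)$ in place of $A_\pm$ for all $|r|\le\bar r$. Hence $\delta_{\rm wc}\ge d\ge\delta_{\rm st}$. There is thus an $\varepsilon>0$ such that $\delta_{\rm wc}(\bar r)=\delta_{\rm st}(\bar r)$ for $|\bar r-r_c|\le\varepsilon$ and all $L$ near $L^0$. By Theorem 1 and continuity, $\delta_{\rm st}(r_c-\varepsilon)>0>\delta_{\rm st}(r_c+\varepsilon)$ on a smaller neighbourhood. Monotonicity in $\bar r$ now gives $r_{\rm wc}=r_{\rm st}$. ∎

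### D. Different Surge and Sway Bandwidths

It may be tempting to tune the two directions separately. The bandwidth parametrisation [15] then gives
$$L_1=\operatorname{diag}(3a,3b),\quad L_2=\operatorname{diag}(3a^2,3b^2),\quad L_3=\operatorname{diag}(a^3,b^3),\qquad 0<a\le b.\tag{17}$$

**Theorem 4.** For the gain (17), the following statements hold.

(i) The steady-turn limit satisfies
$$r_{\rm st}^2=\frac{4(a+b)^3}{9ab}\Big(a+b+\sqrt{(a+b)^2+12ab}\Big).$$

(ii) One has $r_{\rm q}\ge\frac{3\sqrt3}2\sqrt{ab}$, and $r_{\rm q}<r_{\rm st}$ whenever $a\ne b$.

(iii) There is a constant $K$ such that, for $b/a\ge K$, the manoeuvre $r(t)=10\sqrt{ab}\cos(bt/3)$ admits an exponentially growing error. In that range,
$$\tfrac{3\sqrt3}2\sqrt{ab}\le r_{\rm wc}\le10\sqrt{ab},\qquad \frac{r_{\rm st}}{r_{\rm wc}}\ge\frac{\sqrt2}{15}\,\frac ba .$$

*Proof.* Let $F_a$ be the matrix $F$ for $\chi=(s+a)^3$, and let $G_a(s)=s^2/(s+a)^3$. Group the surge components of the error in $z_a$ and the sway components in $z_b$. Then
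$$A(r)=\begin{bmatrix}F_a&rE\\-rE&F_b\end{bmatrix},\qquad \det(sI-A(r))=(s+a)^3(s+b)^3+r^2s^4.$$

(i) Zero is never a root. A root $iw$ with $w>0$ requires $(a+iw)(b+iw)$ to have argument $\pi/3$, that is, $w(a+b)=\sqrt3(ab-w^2)$. The modulus of this product is then $2w(a+b)/\sqrt3$, so $r^2=8(a+b)^3/(3\sqrt3\,w)$. Inserting the unique positive solution $w$ gives the formula.

(ii) The peak of $|G_a(iw)|$ is $2/(3\sqrt3\,a)$. Let $\gamma>2/(3\sqrt3)$. The strict bounded real lemma gives a positive definite form $V_a$ with $\dot V_a<(\gamma u/a)^2-(\mathbf e^Tz_a)^2$ along $\dot z_a=F_az_a+\mathbf eu$, for $(z_a,u)\ne0$. The same holds for $b$. The derivative of $aV_a+bV_b$ is then negative definite whenever $\gamma^2r^2\le ab$, which proves the lower bound.

Suppose now that $r_{\rm q}=r_{\rm st}=:r$. A normalised limit of Lyapunov matrices gives a non-zero $P\ge0$ with $A(\pm r)^TP+PA(\pm r)\le0$. Conjugation by $\operatorname{diag}(I,-I)$ exchanges the two vertices, so after averaging $P=\operatorname{diag}(P_a,P_b)$.

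If $Pz=0$, semidefiniteness gives $PA(\pm r)z=0$. Hence $\ker P$ is invariant under $A(0)$ and $A(r)-A(0)$. If $\ker P_a\neq\{0\}$, observability provides a vector in it with non-zero first entry. Then $\mathbf e\in\ker P_b$, and controllability gives $P_b=0$. The same holds with $a$ and $b$ exchanged. Since $P\ne0$, it follows that $P>0$.

Let $A(r)v=sv$ with $v\ne0$, $s=iw$ and $w>0$. Since $v^*(A(r)^TP+PA(r))v=0$, semidefiniteness shows that the row $\ell=v^*P$ is a left eigenvector for $s$. The eigenvector equations read
$$v_a=r(\mathbf e^Tv_b)(sI-F_a)^{-1}\mathbf e,\qquad v_b=-r(\mathbf e^Tv_a)(sI-F_b)^{-1}\mathbf e,$$
$$\ell_a=-r(\ell_b\mathbf e)\,\mathbf e^T(sI-F_a)^{-1},\qquad \ell_b=r(\ell_a\mathbf e)\,\mathbf e^T(sI-F_b)^{-1}.$$
Thus $v_a$ and $v_b$ are non-zero, and $r^2G_aG_b=-1$. Using $G_a'=-\mathbf e^T(sI-F_a)^{-2}\mathbf e$,
$$0<\frac{v_a^*P_av_a}{v_b^*P_bv_b}=\frac{\ell_av_a}{\ell_bv_b}=\frac{G_a'/G_a}{G_b'/G_b}=\frac{(2a-iw)/(a+iw)}{(2b-iw)/(b+iw)}.$$
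The last numerator has argument $-\arctan\frac w{2a}-\arctan\frac wa\in(-\pi,0)$, which is strictly increasing in $a$. Therefore $a=b$.

(iii) The proof is by averaging. Let $\varepsilon=a/b$, use the time $t'=bt$, and set $\varrho=10\cos(t'/3)$. In the variables
$$\xi=\operatorname{diag}(1,a,a^2)^{-1}z_a,\qquad \zeta=\varepsilon^{-1/2}\operatorname{diag}(1,b,b^2)^{-1}z_b,$$
the error obeys
$$\xi'=\varepsilon(F_1\xi+\varrho E\zeta),\qquad \zeta'=F_1\zeta-\varrho E\xi.$$
Let $h$ be the solution of $h'=F_1h+\varrho\mathbf e$ with period $T=6\pi$, and put $\vartheta=\zeta+h\,\mathbf e^T\xi$. Then
$$\xi'=\varepsilon\big[(F_1-\varrho\,(\mathbf e^Th)E)\xi+\varrho E\vartheta\big],\qquad \vartheta'=F_1\vartheta+h\,\mathbf e^T\xi'.$$
The mean of $\varrho\,\mathbf e^Th$ is $50\operatorname{Re}G_1(i/3)=-27/10$. With $\bar F=F_1+\frac{27}{10}E$, the monodromy matrix is therefore
$$\Phi=\begin{bmatrix}I+\varepsilon T\bar F+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&e^{TF_1}+O(\varepsilon)\end{bmatrix}.$$
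A Schur complement gives, locally uniformly in $\lambda$ as $\varepsilon\to0$,
$$(\varepsilon T)^{-3}\det\big((1+\varepsilon T\lambda)I-\Phi\big)\to\det(\lambda I-\bar F)\det(I-e^{TF_1}).$$
Hence each eigenvalue $\lambda$ of $\bar F$ yields a Floquet multiplier $1+\varepsilon T\lambda+o(\varepsilon)$.

The characteristic polynomial of $\bar F$ is $s^3+\frac3{10}s^2+3s+1$. Since $\frac9{10}<1$, Routh's criterion gives two roots with positive real part. Some multiplier thus lies outside the unit circle for all small $\varepsilon$. The stated bounds follow from (ii) and from the inequality $r_{\rm st}\ge\frac{2\sqrt2}3(a+b)^2/\sqrt{ab}$, which is implied by (i). ∎

**Remark 5.** The heading amplitude in (iii) is $30\sqrt{a/b}$ rad, which tends to zero as $b/a$ grows. The oscillation passes the surge error through the fast sway loop, and it returns as negative damping. Table I summarises Theorems 1, 3 and 4 for this family.

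**TABLE I. Yaw-rate limits for the gain (17)**

| Bandwidths | Limits | Steady-turn test | LMI test |
|---|---|---|---|
| $b=a$ | $r_{\rm q}=r_{\rm wc}=r_{\rm st}$ | Exact | Exact |
| $b\neq a$, sufficiently close | $r_{\rm q}<r_{\rm wc}=r_{\rm st}$ | Exact | Conservative |
| $b/a$ sufficiently large | $r_{\rm q}\le r_{\rm wc}\ll r_{\rm st}$ | Unsafe | Within a factor of 4 |

## IV. Numerical Results

The values in this section are evaluations of the formulae above. Consider a common bandwidth, $\chi=(s+a)^3$. Theorem 1 gives $r_c=8a/\sqrt3$, which is $16/9$ times the small-gain bound in Theorem 4(ii). For the value $\bar r=0.8727$ rad/s used in [3], this observer is ISS for all manoeuvres if and only if $a>\sqrt3\,\bar r/8\approx0.189\ \mathrm{s}^{-1}$.

For the convergence rate, write $\delta=a(k^2-1)/8$ with $0<k\le\sqrt{11/3}$. The larger zero of $X$ is $m_0=a^2(1+k)^2/(10+2k)$, which exceeds $\delta^2$. By Remark 4, or by Theorem 1 when $k=1$, the worst-case rate equals $\delta$ at
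$$\bar r=a\,\frac{(3+k)^3}{4(1+k)^2}\sqrt{\frac{(3-k)^3}{5+k}}.$$
Table II lists some values. A vehicle turning at about 38% of the limit already retains only 28% of its straight-course convergence rate.

**TABLE II. Exact worst-case rate for a common bandwidth**

| $\bar r/a$ | 1.778 | 2.958 | 3.712 | 4.619 | 7.159 |
|---|---|---|---|---|---|
| $\delta_{\rm wc}/a$ | 0.28 | 0.12 | 0.055 | 0 | −0.08 |

## V. Conclusions and Future Work

For isotropic and nearly isotropic gains, no manoeuvre destabilises the positional observer at a lower yaw rate than a steady turn does. In the isotropic case the limit is the explicit expression (5), and the LMIs also give the exact convergence rate when the steady-turn rate is at most $l_3/l_2$. With widely different surge and sway bandwidths, an eigenvalue check at constant yaw rates overestimates the safe range by an unbounded factor.

The neighbourhood in Theorem 3 and the constant $K$ in Theorem 4 have not been quantified. The bandwidth ratio at which steady turns first cease to be the worst manoeuvre therefore remains to be found. Observers with additional disturbance states are another natural extension.
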